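# A Short Proof that Coloring Algorithms Convert into Maximum Weight Independent Set Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a class of graphs that is closed under vertex duplication and induced subgraphs, with designated cliques that are inherited under these operations. Suppose that, in polynomial time, the linear program given by these cliques can be solved with ratio β, and each graph can be (fractionally) colored with at most α times as many colors as its largest designated clique has vertices. For constant α and β, Erlebach and Jansen proved that the maximum weight independent set problem (MWIS) then has an (αβ + ε)-approximation algorithm for every fixed ε > 0. A proof consisting of one chain of inequalities is presented. It keeps the whole input graph and only adds copies of vertices, so rounding loses no weight and the LP solution needs no preparation. A short separate argument removes ε under the same hypotheses and gives ratio 5/3 for maximum weight edge-disjoint paths in bidirected trees.

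**Keywords**

Approximation Algorithms, Weighted Independent Set, Fractional Coloring, LP Rounding, Edge-Disjoint Paths.

## 1 Introduction

An independent set in a graph is a set of pairwise non-adjacent vertices. When the vertices have weights, the maximum weight independent set problem (MWIS) asks for a heaviest such set. The problem models the choice of a most valuable collection of compatible requests, such as jobs on a machine or connections in a network.

For many classes of conflict graphs, one can efficiently find a coloring whose number of colors is within a constant factor α of a natural clique bound. Erlebach and Jansen [4] showed that, under the closure assumptions recalled below, such a coloring algorithm and a β-approximate solver for the clique LP together approximate MWIS with ratio αβ + ε. They replace each vertex by a number of copies roughly proportional to its LP value, color the resulting graph, and return the heaviest color class.

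The technical part of their proof is the choice of a polynomial number of copies. They mix the LP solution with a uniform vector to make every coordinate large, round the result down to a grid, check the feasibility of both new vectors, and bound the weight lost in each step.

In this paper, that part is eliminated. Given the LP solution $x$ and a scale $N$, we *add* $\lfloor Nx_v\rfloor$ copies of each vertex $v$ to the input graph. This amounts to rounding up, so no weight is lost. The rounded vector may be infeasible, but the coloring algorithm does not need feasibility. It merely sees cliques of size at most $N+n$ in place of $N$, where $n$ is the number of vertices.

Section 2 contains the complete proof of both conversion theorems of [4]. Sections 3 and 4 are supplements: they remove ε and apply the result to paths in bidirected trees.

### 1.1 Preliminaries

The setting is that of [4]. Let $G=(V,E)$ have $n\ge1$ vertices with positive rational weights $w_v$. We put $w(S)=\sum_{v\in S}w_v$, and $\mathrm{OPT}(G)$ is the largest weight of an independent set. A *ρ-approximation algorithm* finds, in polynomial time, an independent set of weight at least $\mathrm{OPT}(G)/\rho$.

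To *duplicate* $v$ is to add a vertex of weight $w_v$ adjacent to $v$ and to its neighbors. We call $v$ and its duplicates the *copies* of $v$. The class $\mathcal G$ is closed under duplication and deletion of vertices, and each $G\in\mathcal G$ comes with a family $\mathcal C(G)$ of *relevant cliques*. If graphs are given by a representation, such as paths in a network, it is understood that polynomially many duplications and deletions can be performed on it in polynomial time.

*Clique propagation* means that, whenever $H$ arises from $G$ by these operations, the relevant cliques of $H$ are the sets
$$\{u\in V(H): u \text{ is a copy of a vertex of } C\},\qquad C\in\mathcal C(G).$$

A *weighted fractional coloring* for demands $c\in[0,1]^V$ is a list of independent sets $I$, called its *classes*, with lengths $y_I>0$ such that $\sum_{I\ni v}y_I\ge c_v$ for every $v$. Its *total length* is $\sum_I y_I$. Let $\omega_{\mathcal C}(G,c)=\max_{C\in\mathcal C(G)}\sum_{v\in C}c_v$. When all demands are 1, we speak of a *fractional coloring* and write $\omega_{\mathcal C}(G)$. An ordinary coloring is a fractional coloring in which every class has length 1.

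The clique LP is
$$z^*=\max\Big\{\sum_{v\in V}w_vx_v \;:\; x\in[0,1]^V,\ \ \sum_{v\in C}x_v\le1\ \text{ for all } C\in\mathcal C(G)\Big\}.$$
Incidence vectors of independent sets are feasible, so $\mathrm{OPT}(G)\le z^*$.

Let $\alpha,\beta\ge1$ be constants. Suppose that a polynomial-time algorithm $B$ finds a feasible $x$ of value at least $z^*/\beta$ for every weighted graph in $\mathcal G$. Then $(\mathcal G,\mathcal C)$ is called

1. *(α, β)-tractable* if it has clique propagation and a polynomial-time algorithm $A$ colors each $G\in\mathcal G$ with at most $\alpha\,\omega_{\mathcal C}(G)$ colors;
2. *(α, β)-fractional-tractable* if it has clique propagation and a polynomial-time algorithm $A$ gives each $G\in\mathcal G$ a fractional coloring of total length at most $\alpha\,\omega_{\mathcal C}(G)$;
3. *(α, β)-weighted-fractional-tractable* if a polynomial-time algorithm $A$ gives each $G\in\mathcal G$, for any demands $c$, a weighted fractional coloring of total length at most $\alpha\,\omega_{\mathcal C}(G,c)$.

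### 1.2 Related Work on Rounding by Coloring

Bar-Noy et al. [1] rounded a scheduling LP by means of a coloring subroutine, and Erlebach and Jansen [4, 5] made this a general technique. The scheme of solving, duplicating, coloring and averaging is theirs. Theorem 2 involves no rounding, and its proof below is the one in [4], included for completeness.

Chalermsook and Vaz [2] related the integrality gap of the clique LP to the ratio between fractional chromatic number and clique number. Chalermsook and Walczak [3] gave a reduction for rectangles based on derandomized rounding. It produces cliques of logarithmic size, which their application needs, but it loses a constant factor and so does not give ratio αβ + ε.

The proof in [4] can also be shortened by a standard scaling argument. One rounds down at once, deletes the vertices that get no copy, and charges the lost weight to the optimum using $w(V)\le n\cdot\mathrm{OPT}(G)$. This is the simplest alternative known to us. Our gain over it is smaller than our gain over [4]: we dispense with the charging argument and with deletions, and hence with closure under induced subgraphs.

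Rounding up to a fine grid is familiar from covering problems, where it preserves feasibility (see, e.g., [8]). What Section 2 adds is the observation that it also suits this packing problem. We know of no earlier proof of the conversion theorem along these lines, although we have not compared ours with the full texts of [1, 2, 5].

Section 3 uses two known devices. Guessing a most profitable element to absorb a small error was used by Nutov, Beniaminy and Yuster [9] for generalized assignment. Recovering an optimal independent set from optimal values is the usual self-reduction, as applied to perfect graphs in [7].

## 2 The Conversion Technique

The two theorems of [4] are as follows.

**Theorem 1** *If $(\mathcal G,\mathcal C)$ is (α, β)-tractable or (α, β)-fractional-tractable, then MWIS in $\mathcal G$ has an (αβ + ε)-approximation algorithm for every fixed ε > 0.*

**Theorem 2** *If $(\mathcal G,\mathcal C)$ is (α, β)-weighted-fractional-tractable, then MWIS in $\mathcal G$ has an αβ-approximation algorithm.*

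Both rest on averaging. If $U$ is a heaviest class of a weighted fractional coloring for demands $c$, then
$$\sum_v w_vc_v\;\le\;\sum_v w_v\sum_{I\ni v}y_I\;=\;\sum_I y_I\,w(I)\;\le\;w(U)\sum_I y_I. \tag{1}$$

For Theorem 1, let $N=\lceil\alpha\beta/\varepsilon\rceil\, n$ and run the following algorithm.

1. Compute an LP solution $x$ with $B$.
2. Duplicate each vertex $v$ exactly $\lfloor Nx_v\rfloor$ times, obtaining $H\in\mathcal G$.
3. Color $H$ with $A$, take a heaviest class $U$, and output the vertices of $G$ that have a copy in $U$.

The running time is polynomial, since $H$ has at most $n(N+1)$ vertices. Distinct copies of equal or adjacent vertices are adjacent, so the output is independent and has weight $w(U)$.

Counting $v$ itself, $H$ contains between $Nx_v$ and $Nx_v+1$ copies of $v$. By the lower bound, $w(V(H))\ge N\sum_v w_vx_v\ge Nz^*/\beta$. By the upper bound and clique propagation, each relevant clique of $H$ has at most $\sum_{v\in C}(Nx_v+1)\le N+n$ vertices, for some $C\in\mathcal C(G)$. Now (1), applied to $H$ with all demands 1, gives
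$$\frac{Nz^*}{\beta}\;\le\;w(V(H))\;\le\;\alpha(N+n)\,w(U). \tag{2}$$
Thus $\mathrm{OPT}(G)\le z^*\le\alpha\beta(1+n/N)\,w(U)\le(\alpha\beta+\varepsilon)\,w(U)$, which proves Theorem 1. ∎

For Theorem 2, run $A$ on $G$ itself with demands $c=x$, and output a heaviest class $U$. Since $x$ is feasible, $\omega_{\mathcal C}(G,x)\le1$, so the total length is at most α. By (1), $z^*/\beta\le\alpha\,w(U)$. ∎

The proof of Theorem 1 deletes no vertex, so it also covers classes that are closed under duplication only. For fixed α and β and small ε, its scale $N$ has order $n/\varepsilon$, compared with $n/\varepsilon^2$ in [4].

## 3 Removing the Additive Error

Keep the hypotheses of Theorem 1, now including closure under induced subgraphs, and put $\rho=\alpha\beta$. We show that ratio ρ itself can be reached. Inequality (2) holds for every positive integer $N$, and the algorithm runs in time polynomial in $N$ and the input size.

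First let $\rho>1$, and take $N=\lceil\rho/(\rho-1)\rceil\,n^2$. For each vertex $v$, let $G_v$ be the graph left after deleting $v$ and its neighbors. Let $U_v$ be the output of the algorithm on $G_v$ with scale $N$, or the empty set if $G_v$ has no vertices. Return the heaviest of the $n$ independent sets $U_v\cup\{v\}$.

To bound the ratio, let $v$ be a heaviest vertex of an optimal independent set. Then $\mathrm{OPT}(G)=w_v+\mathrm{OPT}(G_v)$ and $w(U_v)\le\mathrm{OPT}(G)\le nw_v$. Since $G_v$ has fewer than $n$ vertices, (2) yields
$$\begin{aligned}
\mathrm{OPT}(G)&\le w_v+\rho\Big(1+\frac nN\Big)w(U_v)\\
&\le\Big(1+\frac{\rho n^2}{N}\Big)w_v+\rho\,w(U_v)\\
&\le\rho\,\big(w_v+w(U_v)\big).
\end{aligned}$$

Now let $\rho=1$, so that $\alpha=\beta=1$. By (2), $z^*\le(1+n/N)\,\mathrm{OPT}(G)$ for every $N$. Hence $z^*=\mathrm{OPT}(G)$, and $B$ computes the optimal weight of every weighted graph in $\mathcal G$.

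Examine the vertices one at a time, and delete a vertex whenever this leaves the optimal weight unchanged. Let $I$ be an optimal independent set of the final graph; it has weight $\mathrm{OPT}(G)$. A surviving vertex outside $I$ would have been deleted when it was examined, because $I$ was present at that time. So the surviving vertices are exactly $I$, and we output them. The two cases together prove the following.

**Theorem 3** *Let $\mathcal G$ be closed under duplication and induced subgraphs, and let α, β ≥ 1 be constants. If $(\mathcal G,\mathcal C)$ is (α, β)-tractable or (α, β)-fractional-tractable, then MWIS in $\mathcal G$ has an αβ-approximation algorithm.*

## 4 Weighted Edge-Disjoint Paths in Trees

A bidirected tree has two opposite arcs for each edge of an underlying tree. Given weighted directed paths, each with at least one arc, the maximum weight edge-disjoint paths problem (MWEDP) asks for a heaviest subfamily in which no two paths share an arc. The ratio obtained in [4] is $5/3+\varepsilon$.

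We use the same coloring result [6] as [4]. Suppose that every arc of a bidirected tree lies on at most $L$ members of a family of directed paths, with repetitions allowed. Then the paths can be colored in polynomial time with at most $\lceil5L/3\rceil$ colors so that paths sharing an arc get different colors.

MWEDP is MWIS in the conflict graph of the paths. Take one relevant clique for each arc, consisting of the paths through it. Duplicating or deleting a vertex means repeating or removing a path, so clique propagation holds. The LP has polynomial size, so $\beta=1$.

Apply the first case of Section 3 with $\alpha=\rho=5/3$. That argument uses the coloring algorithm only through the bound $\alpha(N+n)$ on the number of colors. As $G_v$ has at most $n-1$ vertices, every family that gets colored has $L\le N+n-1$. Therefore $\lceil5L/3\rceil\le\frac53(N+n)$, as required.

**Theorem 4** *MWEDP in bidirected trees has a 5/3-approximation algorithm.*
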